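\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage[british]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Pyragas control of reaction-diffusion pulses beyond the odd-number limitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

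\begin{abstract}
We ask whether an unstable stationary pulse can be stabilised by Pyragas feedback that is autonomous, translation invariant, and zero on every stationary state. The feedback is a finite sum of spatially shifted, time-delayed differences with constant gains. For smooth reaction-diffusion systems in any space dimension, we prove that a nondegenerate pulse on a stable background can be made nonlinearly orbitally stable in this way, provided that it is visible from the chosen inputs and outputs and that its response to them is not reciprocal. The number of unstable eigenvalues is arbitrary, and may be odd. If all components are controlled, both provisos hold unless the linearisations at the pulse and at the background differ by a scalar function times a fixed matrix of rank one. For symmetric singular pulses in two-component systems, we give explicit conditions under which one component suffices. An integer-valued obstruction shows that the assumption on reciprocity cannot be dropped.
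\end{abstract}

\maketitle

\begin{quotation}
Time-delayed feedback with constant gains cannot stabilise a hyperbolic equilibrium with an odd number of unstable eigenvalues. Symmetric pulses inherit this limitation as long as the feedback treats left and right alike. A pulse can also slide, however, and lopsided feedback couples sliding to growth. We prove that this coupling stabilises a large class of pulses, however unstable they are, without a reference profile and without modulating the gains in time.
\end{quotation}

\section{Introduction}

Singularly perturbed reaction-diffusion systems support pulses whose existence and spectrum can be analysed in great detail \cite{DGK,DV}. Many of these pulses are unstable. Veerman and Schneider \cite{VS} asked whether a given singular pulse can be stabilised by noninvasive control. For a toy model, they studied feedback proportional to the deviation of the small scale component from the pulse profile, and found a parameter region in which it fails for every gain. They proposed three further problems: delayed feedback that needs no stored profile, together with its nonlinear stability theory; control of the large scale component and non-diagonal control; and more complicated patterns.

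Delayed feedback in the sense of Pyragas \cite{Pyr} meets a classical obstacle, the odd-number limitation \cite{Nak,dWS}. For periodic orbits of autonomous ordinary differential equations, Fiedler et al.\ \cite{FFGHS} discovered that the trivial Floquet multiplier offers a way around it; see also Ref.~\onlinecite{HA}. Sieber \cite{Sie} then proved that generic periodic orbits can be stabilised by extended delayed feedback with gains that vary along the orbit.

Less is known for patterns. Delayed feedback on localised structures and other patterns has been studied in particular models \cite{KBHS,GF}. Spatial shifts were added to the feedback in Refs.~\onlinecite{LYH,MS,Sch}, and several delays were used in Ref.~\onlinecite{AP}. Lucas and Yasuda \cite{LY} avoid the odd-number limitation in numerical simulations of fluid flow by inserting a symmetry of the target into the feedback. Schneider and Dai \cite{SD} use convolutions to stabilise Chafee--Infante equilibria of any unstable dimension near their bifurcation points. In these last two works the feedback vanishes only on states that share a special structure with the target.

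In this paper we prove a general stabilisation theorem for feedback that has constant gains and vanishes on \emph{all} stationary states. It requires neither symmetry of the pulse, nor closeness to a bifurcation, nor a bound on the number of unstable eigenvalues. Apart from nondegeneracy, stability of the background and visibility, its only assumption is that the pulse scatters waves in a non-reciprocal way. For symmetric singular pulses with one or several spikes, we deduce explicit conditions for control through either component. In the toy model of Ref.~\onlinecite{VS}, the small scale component suffices for every nondegenerate pulse off one line in the parameter plane. This includes the region where proportional feedback fails.

The use of a neutral mode to escape a parity constraint comes from Ref.~\onlinecite{FFGHS}. We also draw on stabilisation by stable controllers \cite{YBL} and on decentralised control \cite{WD,UOO}, with wave numbers in the role of control stations. The main new ingredient is a connectedness result, Lemma~\ref{lem:conn}. It shows that in the non-reciprocal case the sign of the Evans function is the only obstruction on the real axis.

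Section~\ref{sec:model} introduces the model and the feedback, and Section~\ref{sec:stab} the stability problem and the hypotheses. Section~\ref{sec:main} contains the results and an outline of the main proof. Section~\ref{sec:concl} lists what remains open. The full proofs are in the appendices.

\section{Model, pulses and feedback}\label{sec:model}

\subsection{Model}
We study
\begin{equation}\label{eq:rd}
U_t=D\Delta U+N(U),\qquad x\in\RR^d,\quad U\in\RR^n,
\end{equation}
where $D=\operatorname{diag}(D_1,\dots,D_n)$ is positive, $N$ is smooth, and $N(0)=0$. Our guiding example is the class
\begin{equation}\label{eq:sp}
\begin{aligned}
u_t&=u_{xx}-\mu u+F_1(u)+\eps^{-1}F_2(u,v),\\
v_t&=\eps^2v_{xx}-v+G(u,v)
\end{aligned}
\end{equation}
of Refs.~\onlinecite{DV,VS}, with $\mu>0$ and $0<\eps\ll1$. We take $F_1=O(u^2)$ and $F_2,G=O(v^2)$ to be smooth. The toy model of Ref.~\onlinecite{VS} is
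\begin{equation}\label{eq:toy}
\mu=1,\qquad F_1=0,\qquad F_2=\tfrac13f(u)^2T_o(u)v^2,\qquad G=f(u)v^2 .
\end{equation}

\subsection{Pulses}
A \emph{pulse} is a stationary solution $U_p\neq0$ of \eqref{eq:rd} that decays exponentially together with its derivatives. This includes spots and multi-pulses. We write $\cO$ for the manifold of its translates and rotations, and $m\geq1$ for the dimension of $\cO$.

A \emph{singular pulse} is a family of even pulses $(u_p,v_p)$ of \eqref{eq:sp} with at least one spike. That is, for some points $x_\eps$,
\begin{equation}\label{eq:spike}
(u_p,v_p)(x_\eps+\eps\xi)\to(u_*,v_0(\xi))\qquad(\eps\to0)
\end{equation}
locally uniformly in $\xi$, with $u_*$ constant and $v_0$ nonconstant. In the toy model, let
\begin{equation}\label{eq:ustar}
T_o(u_*)=u_*>0,\qquad T_o'(u_*)\neq1,\qquad f(u_*)\neq0 .
\end{equation}
Then there is a singular pulse with a single spike \cite{DV,VS}, for which $v_0=u_s/f(u_*)$ and $u_s(\xi)=\frac32\operatorname{sech}^2(\xi/2)$. As in Ref.~\onlinecite{VS}, we put $\rho=(2f'/f+T_o'/T_o)(u_*)$.

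\subsection{Feedback}
A real matrix $C$ with $n$ columns selects what is measured, and a real matrix $B$ with $n$ rows selects where the control acts. The controlled system is
\begin{equation}\label{eq:control}
U_t=D\Delta U+N(U)+\sum_{j}BK_jC\,\big[U(x-x_j,t-\tau_j)-U(x-x_j,t)\big].
\end{equation}
The sum is finite, the gains $K_j$ are constant real matrices, $x_j\in\RR^d$, and $\tau_j>0$. Systems \eqref{eq:rd} and \eqref{eq:control} have exactly the same stationary solutions. In \eqref{eq:sp}, control \emph{through $v$ alone} means $B^T=C=(0,1)$, and control \emph{through $u$ alone} means $B^T=C=(1,0)$.

\section{Pulse stability and the scattering response}\label{sec:stab}

The linearisation of \eqref{eq:rd} at $U_p$ is
\[
\cL=\cL_0+V,\qquad \cL_0=D\Delta+N'(0),\qquad V(x)=N'(U_p(x))-N'(0).
\]
We assume that the background is stable and the pulse is nondegenerate:
\begin{enumerate}
\item[(H1)] For every $k\in\RR^d$, all eigenvalues of $N'(0)-|k|^2D$ have negative real part.
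\item[(H2)] The kernel of $\cL$ is the tangent space of $\cO$ at $U_p$.
\end{enumerate}

System \eqref{eq:sp} always satisfies (H1). For the toy pulse, the Evans function factorises into a fast part, with a simple zero at the origin, and a slow part \cite{DV,VS}. To leading order, the latter is a nonvanishing multiple of
\begin{equation}\label{eq:ts}
t_s(\lambda)=\rho-\frac{\sqrt{1+\lambda}}{u_*}+\frac{f'(u_*)}{3f(u_*)}\int u_s\,(\lambda+1-\partial_\xi^2-2u_s)^{-1}u_s^2\dd\xi .
\end{equation}
The integral equals $-\int u_s^2=-6$ at $\lambda=0$, so $t_s(0)=(T_o'(u_*)-1)/u_*\neq0$. Hence (H2) holds for small $\eps$.

Linearising \eqref{eq:control} leads to the operators $M(\lambda):H^2\to L^2$,
\begin{equation}\label{eq:M}
M(\lambda)=\lambda-\cL-B\Gamma(\lambda)C,\qquad \Gamma(\lambda,k)=\sum_jK_je^{-ik\cdot x_j}(e^{-\lambda\tau_j}-1).
\end{equation}
Here and below, Fourier multipliers are identified with their symbols. Note that $M(0)=-\cL$ for every feedback. We call the pulse \emph{stabilisable} through $(B,C)$ if some feedback \eqref{eq:control} has the following two properties.
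\begin{enumerate}
\item[(S1)] For $\re\lambda\geq0$, $\lambda\neq0$, the operator $M(\lambda)$ is invertible and $\|M(\lambda)^{-1}\|_{L^2\to L^2}\leq c/|\lambda|$.
\item[(S2)] For each integer $s>d/2$ there are $c,\gamma>0$ as follows. If an initial history has sufficiently small distance $\delta$ from $U_p$ in $C([-\max\tau_j,0],H^s)$, then the solution is global, and there is $U_\infty\in\cO$ with $\|U_\infty-U_p\|_{H^s}\leq c\delta$ and $\|U(t)-U_\infty\|_{H^s}\leq c\delta e^{-\gamma t}$ for $t\geq0$.
\end{enumerate}

To state the conditions on $B$ and $C$, write $R_0(\lambda)=(\lambda-\cL_0)^{-1}$ and $R_0(\lambda,\zeta)=(\lambda-(\zeta\cdot\zeta)D-N'(0))^{-1}$. The \emph{scattering response} is the matrix
\begin{equation}\label{eq:S}
S(\lambda;k,k')=CR_0(\lambda,ik)\Big[\int e^{-ik\cdot x}\big(V+V(\lambda-\cL)^{-1}V\big)e^{ik'\cdot x}\dd x\Big]R_0(\lambda,ik')B .
\end{equation}
It is the Fourier kernel of $C[(\lambda-\cL)^{-1}-R_0(\lambda)]B$, and describes how the pulse converts an input with wave number $k'$ into an output with wave number $k$.
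\begin{enumerate}
\item[(H3)] \emph{Visibility.} For $\re\lambda\geq0$, multiplication by $C$ is injective on $\ker(\lambda-\cL)$, and multiplication by $B^T$ is injective on $\ker(\lambda-\cL^T)$. If $\lambda>0$ is not an eigenvalue of $\cL$, then $S(\lambda;\cdot,\cdot)\not\equiv0$.
\item[(H4)] \emph{Non-reciprocity.} For some $\lambda>0$ that is not an eigenvalue, some $k_1,k_2,k_3\in\RR^d$ and some real vectors $a_i,b_i$, the numbers $s_{ij}=b_i^TS(\lambda;k_i,k_j)a_j$ satisfy
\[
s_{12}\,s_{23}\,s_{31}\neq s_{13}\,s_{32}\,s_{21}.
\]
\end{enumerate}
The first part of (H3) is the Hautus condition of control theory. At $\lambda\neq0$ it is necessary for (S1). Condition (H4) asks for a single triangle of wave numbers whose two orientations can be told apart.

\section{Pulse stabilisation through delayed feedback control}\label{sec:main}

\begin{thm}\label{thm:main}
Let $U_p$ be a pulse of \eqref{eq:rd} that satisfies (H1) and (H2).
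\begin{enumerate}
\item If (H3) and (H4) hold, then $U_p$ is stabilisable through $(B,C)$.
\item If $B=C=I$, then (H3) and (H4) hold unless all the matrices $V(x)$ are multiples of one matrix of rank one.
\end{enumerate}
\end{thm}

For singular pulses, (H3) and (H4) can be checked from the nonlinearities, without any knowledge of the unstable spectrum.

\begin{thm}\label{thm:sp}
Consider a singular pulse of \eqref{eq:sp} that satisfies (H2). Put
\[
\Omega=\partial_uG\;\partial_v^2F_2-\partial_vF_2\;\partial_u\partial_vG,
\]
and regard all functions below as functions of $v$ on the range of $v_0$, at $u=u_*$. For sufficiently small $\eps$, the pulse is stabilisable
\begin{enumerate}
\item through $v$ alone, if $\Omega$ and $\partial_v^2G$ are linearly independent;
\item through $u$ alone, if $\Omega$ and $\partial_u\partial_vF_2$ are linearly independent;
\item through $B=C=I$, if the Jacobians $\partial(F_2,G)/\partial(u,v)$ are not all multiples of one matrix of rank one.
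\end{enumerate}
\end{thm}

\begin{cor}\label{cor:toy}
Assume \eqref{eq:ustar} and let $\eps$ be sufficiently small. The pulse of the toy model is stabilisable through $v$ alone if $f'(u_*)\neq0$, through $u$ alone if $f'(u_*)\neq0$ and $\rho\neq0$, and through $B=C=I$ if $(f'(u_*),\rho)\neq(0,0)$.
\end{cor}

In contrast, proportional feedback in $v$ fails when $f(u_*)>0$, $f'(u_*)>0$ and $\rho>1/u_*$, by Theorem 1(3a) of Ref.~\onlinecite{VS}. The next result explains the role of the shifts $x_j$ and of (H4).

\begin{prop}\label{prop:lim}
Let $d=1$, and let $U_p$ be an even pulse that satisfies (H1) and (H2). Let $n_e$ and $n_o$ count the positive eigenvalues of $\cL$ on even and on odd functions, with algebraic multiplicity.
\begin{enumerate}
\item If $n_e$ is odd and $\Gamma$ is even in $k$, then $M(\lambda)$ is not invertible for some $\lambda>0$. This applies in particular to every feedback without shifts.
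\item Let $N'(0)$ and $V(x)$ be symmetric, and let $B=C^T$ be a single column. If $n_e-n_o\notin\{0,1\}$, then for every feedback \eqref{eq:control}, $M(\lambda)$ is not invertible for some $\lambda>0$. This occurs for a pulse that satisfies (H1)--(H3).
\item The pulse $u_s$ of $u_t=u_{xx}-u+u^2$, for which $n_e=1$ and $n_o=0$, is stabilisable through $B=C=1$.
\end{enumerate}
\end{prop}

Statement 1 is the usual odd-number argument \cite{Nak,dWS}, restricted to even functions. It concerns the toy pulse when $f'(u_*)\neq0$ and $T_o'(u_*)<1$, since $(\lambda-\frac54)t_s(\lambda)$ then changes sign between $0$ and $\infty$. Statement 2 is a limitation of a different kind. It involves an integer, similar to the Cauchy index in Ref.~\onlinecite{Bro}, and shows that (H4) cannot be omitted from Theorem~\ref{thm:main}. Statement 3 shows that some pulses excluded from Theorem~\ref{thm:main}(2) can still be stabilised.

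The proof of Theorem~\ref{thm:main} works first with idealised feedback, built from kernels $e^{\zeta\cdot x}$. Each such kernel acts as a perturbation of rank one, so the Evans function is affine in each gain. After division by the trivial roots at $\lambda=0$, its sign can be chosen freely at each single $\lambda\geq0$. The freedom at $\lambda=0$ is due to the translation modes.

The main difficulty is to make these choices continuously in $\lambda$. For a conjugate pair of kernels with complex gain $z$, the Evans function vanishes on a circle in the $z$-plane, and both sides of a circle are connected. This fails only when the circle collapses. We show from (H4) that collapse has codimension two among the remaining gains, and can therefore be avoided. This removes all positive roots. The complex roots are then pushed across the imaginary axis in pairs. Finally, we approximate the idealised feedback by finitely many delays, using a rapid oscillation in $k$ to keep the essential spectrum stable.

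\section{Conclusion and outlook}\label{sec:concl}

Under (H1)--(H4), the unstable spectrum of a pulse places no restriction on autonomous Pyragas control with spatial shifts. For nondegenerate singular pulses with smooth nonlinearities, this answers the question of Ref.~\onlinecite{VS} under the explicit conditions of Theorem~\ref{thm:sp}.

The result has limits. The feedback contains no reference profile, but its design uses the linearisation at the pulse. We have no bounds on the number of terms, the gains or the basin of attraction, and nothing is claimed to be uniform in $\eps$. The reciprocal case is not classified. In particular, we do not know whether the condition $n_e-n_o\in\{0,1\}$ of Proposition~\ref{prop:lim}(2) is sufficient under (H3). Periodic patterns also remain open, since $V$ is then no longer localised.

\appendix

\section{Proof of Theorem \ref{thm:main}}

We write $\langle\cdot,\cdot\rangle$ for the bilinear pairing on $L^2$, $e\otimes e'$ for the map $y\mapsto\langle e',y\rangle e$, and $\|\cdot\|_1$ for the trace norm. The Fourier transform is $\hat y(k)=\int e^{-ik\cdot x}y\dd x$. Lemmas~\ref{lem:fixed}--\ref{lem:nonlin} assume (H1)--(H4). Hypothesis (H4) enters only through Lemmas~\ref{lem:conn} and~\ref{lem:real}.

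\subsection{An Evans function for idealised feedback}

By (H1), we can fix $\eta\in(0,1)$ such that $|V(x)|\leq ce^{-2\eta|x|}$ and
\begin{equation}\label{eq:R0}
|R_0(\lambda,\zeta)|\leq\frac{c}{1+|\lambda|+|\zeta|^2}\qquad\text{for }\re\lambda\geq-\eta,\ |\re\zeta|\leq\eta .
\end{equation}
Indeed, $\lambda-(\zeta\cdot\zeta)D$ dominates for large $|\lambda|+|\zeta|^2$, and the rest follows by compactness. Put $\HH=\{\re\lambda>-\eta\}$, $\omega=e^{-\eta|x|}$ and $\tilde V=\omega^{-2}V$, so that $\tilde V$ is bounded. If $A:H^2\to L^2$ has a bounded inverse $R$, then $A-V$ is invertible if and only if $\cB=1-\tilde V\omega R\omega$ is invertible on $L^2$. In that case
\begin{equation}\label{eq:BS}
(A-V)^{-1}=R+R\omega\cB^{-1}\tilde V\omega R,\qquad \cB^{-1}=1+\tilde V\omega(A-V)^{-1}\omega .
\end{equation}

We define the Evans function as a Fredholm determinant, in the spirit of Ref.~\onlinecite{GLM}. Let $X(\lambda)=\tilde V\omega R_0(\lambda)\omega$, and fix an integer $\nu>\max(1,d/2)$. By \eqref{eq:R0} and Theorem 4.1 of Ref.~\onlinecite{Sim}, $X$ is bounded and holomorphic on $\HH$ in the Schatten norm of order $\nu$, and tends to zero at infinity. For $Y$ of trace class, set
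\[
E(\lambda,Y)=\det\Big[(1-X(\lambda)-Y)\exp\sum_{j=1}^{\nu-1}\frac{X(\lambda)^j}{j}\Big].
\]
We use the following standard properties; see Chapters 3 and 9 of Ref.~\onlinecite{Sim}. The function $E$ is holomorphic, real for real arguments, and zero exactly when $1-X(\lambda)-Y$ is not invertible. It is affine along any direction $Y$ of rank one. On bounded sets of $Y$ it is bounded and Lipschitz in $Y$, uniformly in $\lambda$. It tends to $1$ as $|\lambda|\to\infty$ and $\|Y\|_1\to0$.

Let $\lambda(t)$ and $Y(t)$ be holomorphic with $Y(0)=0$, and put $\cB(t)=1-X(\lambda(t))-Y(t)$. Let $y_1,\dots,y_r$ and $y_1',\dots,y_r'$ be bases of $\ker\cB(0)$ and $\ker\cB(0)^T$. Taking a Schur complement gives
\begin{equation}\label{eq:schur}
E(\lambda(t),Y(t))=c_0t^r\det\big[\langle y_i',\cB'(0)y_j\rangle\big]+O(t^{r+1}),
\end{equation}
where $c_0\neq0$ depends only on $\lambda(0)$ and the bases. If the determinant in \eqref{eq:schur} is nonzero, the same reduction gives $\cB(t)^{-1}=O(1/|t|)$.

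Call a holomorphic family $Y(\lambda)$ on $\HH$ \emph{admissible} if $Y(0)=0$ and $\|Y(\lambda)\|_1\leq c(1+|\lambda|)^{-2}$. By (H2) and \eqref{eq:schur}, its \emph{reduced Evans function}
\[
(1+1/\lambda)^mE(\lambda,Y(\lambda))
\]
is bounded and holomorphic on $\HH$, and tends to $1$ at infinity. Call $Y$ \emph{stabilising} if this function has no root with $\re\lambda\geq0$. We shall use the following observation.
\begin{enumerate}
\item[($*$)] If admissible families with a common constant $c$ converge pointwise in trace norm to a stabilising family, then they are eventually stabilising.
\end{enumerate}
Indeed, by Vitali's theorem and the common bound, they converge uniformly on $\re\lambda\geq-\eta/2$. The reduced Evans functions then converge uniformly on $\re\lambda\geq0$, where the maximum principle is used near the origin.

A \emph{probe} is a triple $\alpha=(\zeta,a,b)$, where $\zeta\in\CC^d$, $|\re\zeta|<\eta/2$, and $a$, $b$ are complex input and output vectors. Put $w_\alpha(x)=e^{\zeta\cdot x}ab^T$. Let $\cW$ be the complex span of these kernels, and $\cW_\RR$ its real-valued elements. Define $Y(\lambda,w)$, linearly in $w\in\cW$, by
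\[
Y(\lambda,w_\alpha)=e_\alpha\otimes e_\alpha',\qquad
e_\alpha=\tilde V\omega e^{\zeta\cdot x}R_0(\lambda,\zeta)Ba,\qquad
e_\alpha'=\omega e^{-\zeta\cdot x}R_0(\lambda,\zeta)^TC^Tb .
\]
Formally, this is $\tilde V\omega R_0B(w*)CR_0\omega$. It is holomorphic in $(\lambda,\alpha)$, with trace norm at most $c|a||b|(1+|\lambda|)^{-2}$. We set
\[
\sigma(\lambda)=\frac{\lambda}{(1+\lambda)^2},\qquad
\cE(\lambda,w)=(1+1/\lambda)^mE\big(\lambda,\sigma(\lambda)Y(\lambda,w)\big).
\]
If $\lambda$ is not an eigenvalue of $\cL$, then
\begin{equation}\label{eq:finite}
\cE\Big(\lambda,\sum_jz_jw_{\alpha_j}\Big)=\cE(\lambda,0)\det\big[\delta_{ij}-Q(\alpha_i,\alpha_j)z_j\big],
\end{equation}
where $Q(\alpha,\alpha')=\sigma(\lambda)\langle e_\alpha',(1-X(\lambda))^{-1}e_{\alpha'}\rangle$. By \eqref{eq:BS}, $Q(\alpha,\alpha')=\sigma(\lambda)b^TS(\lambda;k,k')a'$ when $\zeta=ik$ and $\zeta'=ik'$. For real $\lambda$ we have $Q(\bar\alpha,\bar\alpha')=\overline{Q(\alpha,\alpha')}$.

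The probes form a convex open set that is invariant under conjugation. Hence a holomorphic function of several probes vanishes identically if it vanishes on real probes. The same is true if it vanishes whenever two specified arguments are conjugate.

\subsection{No root is fixed}

For $\lambda\geq0$, let $\cG_\lambda=\{w\in\cW_\RR:\cE(\lambda,w)>0\}$.

\begin{lem}\label{lem:fixed}
\begin{enumerate}
\item For $\re\lambda\geq0$ and $w\in\cW$, there are real probes $\alpha_1,\dots,\alpha_r$ such that the polynomial $z\mapsto\cE(\lambda,w+\sum z_jw_{\alpha_j})$ is not zero.
\item For every $\lambda\geq0$, the set $\cG_\lambda$ is nonempty.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that $\cE(\lambda,\cdot)$ is not zero on $\cW$, and is not constant if $\lambda$ is real.

Suppose that $\lambda$ is not an eigenvalue. Then $\cE(\lambda,0)\neq0$. If $\cE(\lambda,\cdot)$ is constant, then \eqref{eq:finite} with one and with two probes gives $Q(\alpha,\alpha')Q(\alpha',\alpha)\equiv0$. Thus $Q\equiv0$, which (H3) excludes for real $\lambda$.

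Suppose that $\lambda$ is an eigenvalue. Take bases $\phi_j$ of $\ker(\lambda-\cL)$ and $\psi_j$ of $\ker(\lambda-\cL^T)$, $1\leq j\leq r$. In \eqref{eq:schur} we may use $y_j=\tilde V\omega\phi_j$ and $y_j'=\omega\psi_j$. Since $\phi_j=R_0V\phi_j$ and $\psi_j=R_0^TV^T\psi_j$, a probe $\alpha=(ik,a,b)$ gives
\[
\langle e_\alpha',y_j\rangle=b^TC\hat\phi_j(k),\qquad \langle y_j',e_\alpha\rangle=\hat\psi_j(-k)^TBa .
\]
By (H3), each of these two families of $r$ functions of $\alpha$ is linearly independent. So $\det[\langle e'_{\alpha_i},y_j\rangle]$ and $\det[\langle y_j',e_{\alpha_i}\rangle]$ are nonzero holomorphic functions of $(\alpha_1,\dots,\alpha_r)$. Choose probes at which neither vanishes, and put $w_1=\sum w_{\alpha_i}$. The matrix $Z=[\langle y_i',Y(\lambda,w_1)y_j\rangle]$ is then invertible. If $\lambda\neq0$, then by \eqref{eq:schur} the function $t\mapsto\cE(\lambda,tw_1)$ has a root of order exactly $r$ at $0$. If $\lambda=0$, we apply \eqref{eq:schur} with $\lambda$ as the parameter. It gives $\cE(0,tw_1)=c_0\det(Z_0-tZ)$ for a fixed matrix $Z_0$, which has degree $m\geq1$ in $t$. In both cases $\cE(\lambda,\cdot)$ is not constant.

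Every element of $\cW$ has the form $w+\sum z_jw_{\alpha_j}$. So for some number of probes, $\cE(\lambda,w+\sum z_jw_{\alpha_j})$ is a nonzero holomorphic function of all $z_j$ and $\alpha_j$. It is therefore nonzero for some real probes, which proves statement 1. For real $\lambda$, the same argument gives real probes for which $\cE(\lambda,\sum z_jw_{\alpha_j})$ is a nonconstant real polynomial. It is affine in each $z_j$, so it takes positive values.
\end{proof}

\subsection{Removing the real roots}

Call $\lambda>0$ \emph{good} if it is not an eigenvalue of $\cL$ and the function
\[
\Theta(\alpha,\beta,\gamma)=Q(\alpha,\beta)Q(\beta,\gamma)Q(\gamma,\alpha)-Q(\alpha,\gamma)Q(\gamma,\beta)Q(\beta,\alpha)
\]
of three probes is not zero. Since $\Theta$ is meromorphic in $\lambda\in\HH$, (H4) implies that the good points are dense in $(0,\infty)$.

\begin{lem}\label{lem:conn}
If $\lambda$ is good, any two elements of $\cG_\lambda$ are joined by a path in $\cG_\lambda$ that lies in a finite-dimensional subspace of $\cW_\RR$.
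\end{lem}

\begin{proof}
\textbf{Step 1: choice of probes.} Choose a probe $\beta$ with $Q(\beta,\bar\beta)\neq0$ and $\Theta(\cdot,\beta,\bar\beta)\not\equiv0$. Put
\[
q(\alpha,\alpha')=Q(\alpha,\alpha')-\frac{Q(\alpha,\bar\beta)Q(\beta,\alpha')}{Q(\beta,\bar\beta)},
\]
and define $q^*$ by exchanging $\beta$ and $\bar\beta$. Then
\[
q^*(\alpha,\alpha')=\overline{q(\bar\alpha,\bar\alpha')},\qquad
q(\alpha,\alpha)-q^*(\alpha,\alpha)=\frac{\Theta(\alpha,\beta,\bar\beta)}{|Q(\beta,\bar\beta)|^2}\not\equiv0 .
\]
In particular, $q\not\equiv0$. With a common list of $r\geq1$ probes, both given kernels can be written as
\[
w(z)=\sum_{j=1}^r\big(z_jw_{\alpha_j}+\bar z_jw_{\bar\alpha_j}\big),\qquad z\in\CC^r .
\]
Set $\alpha_{r+j}=\bar\alpha_j$. After an arbitrarily small change of $\alpha_1,\dots,\alpha_r$, we have
\begin{equation}\label{eq:generic}
q(\alpha_1,\alpha_1)\neq q^*(\alpha_1,\alpha_1),\qquad q(\alpha_i,\alpha_j)\neq0\quad(1\leq i,j\leq2r,\ i\neq j),
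\end{equation}
because each condition excludes the zeros of a nonzero real-analytic function. Since $Y$ is continuous in the probes, the changed kernels are joined to the given ones by line segments in $\cG_\lambda$. We may thus assume \eqref{eq:generic}.

\textbf{Step 2: a set of codimension two.} For $Z\in\CC^{2r}$, let $P(Z)=\det[\delta_{ij}-q(\alpha_i,\alpha_j)Z_j]$, and define $P^*$ likewise from $q^*$. The polynomial $P$ is affine in each variable. In any factorisation, the factors therefore depend on disjoint sets of variables. If all variables except $Z_i$ and $Z_j$ are set to zero, $P$ becomes
\[
\big(1-q(\alpha_i,\alpha_i)Z_i\big)\big(1-q(\alpha_j,\alpha_j)Z_j\big)-q(\alpha_i,\alpha_j)q(\alpha_j,\alpha_i)Z_iZ_j .
\]
By \eqref{eq:generic}, this is not a function of $Z_i$ times a function of $Z_j$. Hence $P$ is irreducible, and so is $P^*$. They have the same constant term and different linear terms, so they are coprime. Their common zero set has complex dimension at most $2r-2$.

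The subspace $\{(z,\bar z)\}$ is a real form of $\CC^{2r}$, and on it $P^*=\overline P$. Consequently, the real algebraic set $\{z:P(z,\bar z)=0\}$ has real dimension at most $2r-2$. Its complement $\mathcal U\subset\CC^r$ is open, dense and connected.

\textbf{Step 3: circles.} By \eqref{eq:finite}, for $z_0\in\CC$,
\begin{equation}\label{eq:circle}
\frac{\cE(\lambda,w(z)+z_0w_\beta+\bar z_0w_{\bar\beta})}{\cE(\lambda,0)}=A_0+2\re(A_1z_0)+A_2|z_0|^2,
\end{equation}
where the $A_i$ are polynomials in $(z,\bar z)$, and $A_0$, $A_2$ are real. We claim that
\begin{equation}\label{eq:disc}
|A_1|^2-A_0A_2=|Q(\beta,\bar\beta)P(z,\bar z)|^2 .
\end{equation}
Let $\mathbf Q=[Q(\alpha_i,\alpha_j)]$ and $\mathbf Z=\operatorname{diag}(z,\bar z)$, so that $A_0=\det(1-\mathbf{QZ})$. It suffices to prove \eqref{eq:disc} where $A_0\neq0$. Put
\[
T(\gamma,\gamma')=Q(\gamma,\gamma')+\sum_{i,j}Q(\gamma,\alpha_i)\big[\mathbf Z(1-\mathbf{QZ})^{-1}\big]_{ij}Q(\alpha_j,\gamma').
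\]
We have $T(\bar\gamma,\bar\gamma')=\overline{T(\gamma,\gamma')}$. A Schur complement thus shows that \eqref{eq:circle} equals
\[
A_0\big(|1-z_0T(\beta,\beta)|^2-|z_0T(\beta,\bar\beta)|^2\big).
\]
So the left side of \eqref{eq:disc} is $|A_0T(\beta,\bar\beta)|^2$. The formula for the determinant of a rank-one update gives $A_0T(\beta,\bar\beta)=Q(\beta,\bar\beta)P(z,\bar z)$, which proves the claim.

For $z\in\mathcal U$, the quantity \eqref{eq:disc} is positive. Then \eqref{eq:circle} vanishes on a circle or a line in the $z_0$-plane, and has opposite signs on its two sides. The open set $\{(z_0,z):z\in\mathcal U,\ \cE>0\}$ therefore projects onto $\mathcal U$ with connected fibres. The projection is open, so this set is connected, and hence path connected. By the density of $\mathcal U$, short segments in $\cG_\lambda$ join our two kernels to it.
\end{proof}

Let $\cA$ be the real Banach algebra of bounded holomorphic functions on $\HH$ that are real on the real axis. For a finite sum $\bw(\lambda)=\sum z_j(\lambda)w_j$ in $\cA\otimes\cW_\RR$, put $\cE_\bw(\lambda)=\cE(\lambda,\bw(\lambda))$. Then $\cE_\bw\in\cA$, and $\cE_\bw\to1$ at infinity.

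\begin{lem}\label{lem:real}
There is $\bw\in\cA\otimes\cW_\RR$ with $\cE_\bw>0$ on $[0,\infty)$.
\end{lem}

\begin{proof}
Each $\cG_\lambda$ is nonempty, the condition $w\in\cG_\lambda$ is open in $\lambda$, and $0\in\cG_\lambda$ for large $\lambda$. By compactness, there are good points $\lambda_1<\dots<\lambda_r$ and kernels $w_0,\dots,w_r$, with $w_r=0$, such that $w_j\in\cG_\lambda$ for all finite $\lambda\in[\lambda_j,\lambda_{j+1}]$. Here $\lambda_0=0$ and $\lambda_{r+1}=\infty$.

Lemma~\ref{lem:conn} joins $w_{j-1}$ to $w_j$ in $\cG_{\lambda_j}$. The path is compact, so it lies in $\cG_\lambda$ for all $\lambda$ in a short interval around $\lambda_j$. We traverse it as $\lambda$ crosses this interval. The result is a continuous, compactly supported function $w(\lambda)\in\cG_\lambda$ on $[0,\infty)$, with values in a finite-dimensional space.

On bounded subsets of this space, $\cE$ extends continuously to $\lambda=\infty$ with value $1$. Any sufficiently good uniform approximation of $w$ by a polynomial in $1/(1+\lambda)$ is therefore a suitable $\bw$.
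\end{proof}

\subsection{Removing the complex roots}

The next lemma adapts the principle that only real points obstruct stabilisation by a stable controller \cite{YBL}. The deformation in its proof is of a type familiar from the theory of stable rank \cite{CS}.

\begin{lem}\label{lem:complex}
There is $\bw\in\cA\otimes\cW_\RR$ such that $\cE_\bw$ has no root with $\re\lambda\geq0$.
\end{lem}

\begin{proof}
Among all $\bw$ with $\cE_\bw>0$ on $[0,\infty)$, call those \emph{minimal} for which $\cE_\bw$ has the fewest roots in $\re\lambda\geq0$, counted with multiplicity. This number is finite. Let $\bw$ be minimal, and let $\alpha$ be a real probe. There is $\cH\in\cA$ with
\[
\cE_{\bw+zw_\alpha}=\cE_\bw+z\cH\qquad\text{for all }z\in\cA .
\]
We claim that at each root $\lambda_0$ with $\re\lambda_0\geq0$, the function $\cH$ vanishes to at least the same order as $\cE_\bw$.

Suppose instead that it vanishes to a smaller order $l\geq0$. We may assume $\operatorname{Im}\lambda_0>0$. With $p_0=(\lambda-\lambda_0)(\lambda-\bar\lambda_0)/(1+\lambda)^2$, write $\cH=p_0^l\cH_1$ and $\cE_\bw=p_0^{l+1}\cE_1$. Then $\cH_1,\cE_1\in\cA$ and $\cH_1(\lambda_0)\neq0$. Choose a smooth path $\lambda_t$, $0\leq t\leq1$, in the upper half of $\HH$ that starts at $\lambda_0$, avoids the roots of $\cH_1$, and has $\re\lambda_1<0$. Define $p_t$ from $\lambda_t$ in the same way as $p_0$.

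Since $\lambda_t$ is not real, there is a unique $b_t=(c_t+c_t'\lambda)/(1+\lambda)$ with real $c_t,c_t'$ such that $\partial_tp_t-b_t\cH_1$ vanishes at $\lambda_t$, and hence at $\bar\lambda_t$. Thus
\[
\partial_tp_t=a_tp_t+b_t\cH_1,
\]
where $a_t,b_t\in\cA$ depend continuously on $t$. With $A_t=\int_0^ta_{t'}\dd t'$, integration gives
\[
e^{-A_1}p_1=p_0+z_1\cH_1,\qquad z_1=\int_0^1e^{-A_t}b_t\dd t\in\cA .
\]
For $z=\cE_1z_1$ we obtain $\cE_\bw+z\cH=p_0^l\,\cE_1e^{-A_1}p_1$. This function is positive on $[0,\infty)$, and has two roots fewer in $\re\lambda\geq0$. The contradiction proves the claim.

It follows that $\cH/\cE_\bw$ is bounded on $\re\lambda\geq0$. For all small real constants $z$, the element $\bw+zw_\alpha$ is therefore minimal, with the same roots there. Suppose that $\lambda_0$ is such a root. By induction on the number of probes, applied to all minimal elements with this root, the polynomial $\cE(\lambda_0,\bw(\lambda_0)+\sum z_jw_{\alpha_j})$ vanishes identically for any real probes $\alpha_j$. This contradicts Lemma~\ref{lem:fixed}(1).
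\end{proof}

\subsection{From idealised feedback to finitely many delays}

We now allow general bounded symbols $\Gamma$ in \eqref{eq:M}, and write $M_\Gamma$ for the resulting operator.

\begin{lem}\label{lem:symbol}
There is a symbol $\Gamma(\lambda,k)=\lambda\Gamma_1(\lambda,k)$ such that $M_\Gamma$ satisfies (S1). Here $\Gamma_1$ is continuous on $\HH\times\RR^d$ and holomorphic in $\lambda$, with $|\Gamma_1|\leq c(1+|\lambda|)^{-2}$ and $\Gamma_1(\bar\lambda,-k)=\overline{\Gamma_1(\lambda,k)}$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:complex}, the family $\sigma(\lambda)Y(\lambda,\bw(\lambda))$ is stabilising. For a bounded, integrable symbol $W(k)$, put
\begin{equation}\label{eq:bochner}
Y[\lambda,W]=\tilde V\omega R_0BWCR_0\omega=(2\pi)^{-d}\int Y\big(\lambda,e^{ik\cdot x}W(k)\big)\dd k .
\end{equation}
The integral converges in trace norm.

\textbf{Step 1: localisation.} Let $W$ be the Fourier transform of $e^{-\delta|x|^2}w_\alpha$, with $\alpha=(\zeta,a,b)$. Shifting the contour in \eqref{eq:bochner} to $ik=\zeta+it$ gives
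\[
Y[\lambda,W]=(4\pi\delta)^{-d/2}\int_{\RR^d}e^{-|t|^2/(4\delta)}\,Y(\lambda,w_{(\zeta+it,a,b)})\dd t .
\]
This is bounded by $c(1+|\lambda|)^{-2}$ uniformly in $\delta$, and tends to $Y(\lambda,w_\alpha)$ as $\delta\to0$. Now let $W(\lambda,\cdot)$ be the Fourier transform of $\sigma(\lambda)e^{-\delta|x|^2}\bw(\lambda)$. By ($*$), we can fix $\delta$ such that $Y[\lambda,W(\lambda)]$ is stabilising. Note that $|W(\lambda,k)|$ is at most $|\sigma(\lambda)|$ times a Gaussian in $k$.

\textbf{Step 2: oscillation.} Put $P_0=CR_0(\lambda,ik)B$. We would like to take $\Gamma=W(1+P_0W)^{-1}$, but this may have poles. We therefore modify $W$.

Define a continuous $2\pi$-periodic function $\theta$ by $\theta(t+\frac12\sin t)=4e^{it}$. It satisfies $\theta(-t)=\overline{\theta(t)}$. The mean of $\theta^j$ is $\frac1{2\pi}\int_0^{2\pi}4^je^{ijt}(1+\frac12\cos t)\dd t$, which is $1$ for $j=1$ and $0$ for $j\geq2$. Let $\theta_l(k)=\theta(lk_1)$, where $k_1$ is the first coordinate of $k$, and set
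\[
W_l=\sum_{j\geq1}\frac{\theta_l^j}{j!}\,W(P_0W)^{j-1},\qquad\text{so that}\qquad 1+P_0W_l=e^{\theta_lP_0W}.
\]
We have $|W_l|\leq c|W|$ uniformly in $l$. If $\Phi$ is integrable with values in a Banach space, then $\int\theta_l^j\Phi\dd k$ tends to the mean of $\theta^j$ times $\int\Phi\dd k$ as $l\to\infty$. This is clear for step functions, and follows in general by density. Applying it termwise in \eqref{eq:bochner} gives $Y[\lambda,W_l]\to Y[\lambda,W]$ in trace norm. By ($*$), we can fix $l$ such that $Y[\lambda,W_l]$ is stabilising.

\textbf{Step 3: the symbol.} The function $\Gamma=W_le^{-\theta_lP_0W}$ has the stated regularity, bound and symmetry. Moreover, $1-P_0\Gamma=e^{-\theta_lP_0W}$ is invertible, and $\Gamma(1-P_0\Gamma)^{-1}=W_l$. Hence $\lambda-\cL_0-B\Gamma C$ has the inverse
\[
R=R_0+R_0BW_lCR_0,\qquad \|R\|\leq c/(1+|\lambda|).
\]
The corresponding operator in \eqref{eq:BS} is $\cB(\lambda)=1-X(\lambda)-Y[\lambda,W_l]$. It is invertible for $\re\lambda\geq0$, $\lambda\neq0$, and tends to $1$ at infinity. At the origin, $E$ has a root of order exactly $m$, so $\cB(\lambda)^{-1}=O(1/|\lambda|)$ by \eqref{eq:schur}. Now \eqref{eq:BS} gives (S1).
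\end{proof}

\begin{lem}\label{lem:delays}
Some feedback of the form \eqref{eq:control} satisfies (S1).
\end{lem}

\begin{proof}
For $0<h\leq1$, $|z|\leq1$ and $t\in(\RR/2\pi\mathbb Z)^d$, consider
\[
\Gamma_1\Big(\frac{1-z}{h},\frac{(\sin t_1,\dots,\sin t_d)}{h}\Big).
\]
This function is continuous, and holomorphic in $z$. By the symmetry of $\Gamma_1$, its Fourier coefficients on $|z|=1$ are real. Fej\'er's theorem and the maximum principle give a polynomial $\Psi_h(z,t)$ in $z$ and the $e^{\pm it_j}$, with real coefficients, that approximates it uniformly within $h$. Put
\[
\Gamma^h(\lambda,k)=\lambda_h\Psi_h(e^{-h\lambda},hk),\qquad \lambda_h=(1-e^{-h\lambda})/h .
\]
A polynomial in $z$ that vanishes at $1$ is a combination of the $z^j-1$. So $\Gamma^h$ has the form \eqref{eq:M}, with $\tau_j\in h\mathbb N$ and $x_j\in h\mathbb Z^d$.

For $\re\lambda\geq0$ we have $\re\lambda_h\geq0$ and $|\lambda_h|\leq\min(|\lambda|,2/h)$. Hence $|\Gamma^h|\leq c\min(1,|\lambda|)$, uniformly in $h$. Also, $\Gamma^h/\lambda\to\Gamma_1$ uniformly on bounded sets as $h\to0$. Together with \eqref{eq:R0}, this yields
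\[
\sup_{\re\lambda\geq0,\ \lambda\neq0,\ k\in\RR^d}\big(1+|\lambda|^{-1}\big)\,|\Gamma^h-\Gamma|\,|R_0(\lambda,ik)|\to0 .
\]
Now use the identity
\begin{equation}\label{eq:res}
M_\Gamma^{-1}=R_0\big[1+(V+B\Gamma C)M_\Gamma^{-1}\big].
\end{equation}
The bracket has norm at most $c(1+|\lambda|^{-1})$. For small $h$, we conclude that $\|B(\Gamma^h-\Gamma)CM_\Gamma^{-1}\|\leq\frac12$ for all these $\lambda$. A Neumann series gives (S1) for $M_{\Gamma^h}$.
\end{proof}

\subsection{Nonlinear stability}

\begin{lem}\label{lem:nonlin}
For a feedback \eqref{eq:control}, property (S1) implies (S2).
\end{lem}

\begin{proof}
Let $\tau=\max\tau_j$ and $\mathcal X=C([-\tau,0],H^s)$. The map $U\mapsto N(U)$ is smooth on $H^s$. The usual contraction argument for mild solutions \cite{Wu} shows that, for every $T>0$, the time-$T$ map $\Phi_T$ of \eqref{eq:control} is defined and $C^1$ near $U_p$ in $\mathcal X$. Solutions are Lipschitz in their history, uniformly on $[0,T]$.

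The family $M(\lambda)$ is entire, and $M(0)$ is Fredholm. By (S1) and the analytic Fredholm theorem, $M^{-1}$ has a simple pole at $0$. Its residue $\Pi$ maps into $\ker\cL$. Since $\Gamma$ is bounded on $\HH$, a Neumann series shows that $M$ is invertible for large $\lambda\in\HH$, with $M^{-1}-R_0=O(|\lambda|^{-2})$ on $H^s$. Hence, for some $\gamma_0\in(0,\eta)$, the origin is the only singularity of $M^{-1}$ in $\re\lambda\geq-\gamma_0$. By iterating \eqref{eq:res}, these statements hold on $H^s$ as well as on $L^2$.

We shift the contour in the inverse Laplace transform of $M^{-1}-R_0$, and use $e^{t\cL_0}=O(e^{-\gamma_0t})$. This shows that the fundamental solution of the linearised equation is $\Pi+O(e^{-\gamma_0t})$. The history enters as an initial value and as a forcing supported in $[0,\tau]$. So $\Phi_T'(U_p)$ converges in norm, as $T\to\infty$, to a bounded operator $\tilde\Pi$ whose values are constant histories in $\ker\cL$. Fix $T$ with $\|\Phi_T'(U_p)-\tilde\Pi\|\leq\frac14$.

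Let $Z_j\in\mathcal X$ and $U_j\in\cO$ be close to $U_p$, and put $r_j=\|Z_j-U_j\|$ and $Z_{j+1}=\Phi_T(Z_j)$. Since $\Phi_T(U_j)=U_j$,
\[
\|Z_{j+1}-U_j-\tilde\Pi(Z_j-U_j)\|\leq\tfrac38r_j .
\]
By (H2), $\tilde\Pi(Z_j-U_j)$ is tangent to the smooth manifold $\cO$ at $U_p$. Thus there is $U_{j+1}\in\cO$ with $\|U_{j+1}-U_j-\tilde\Pi(Z_j-U_j)\|\leq\frac18r_j$. It follows that $r_{j+1}\leq r_j/2$ and $\|U_{j+1}-U_j\|\leq cr_j$. If we start with $U_0=U_p$ and small $r_0=\delta$, all iterates stay close to $U_p$, and the $U_j$ converge geometrically to some $U_\infty\in\cO$. This gives (S2) with $\gamma=(\log2)/T$.
\end{proof}

\subsection{Finishing the proof of Theorem \ref{thm:main}}

Statement 1 follows from Lemmas~\ref{lem:delays} and~\ref{lem:nonlin}.

For statement 2, let $B=C=I$. The first part of (H3) is trivial. We have $V\not\equiv0$, because $\cL$ has a kernel and $\cL_0$ does not. Hence $V+V(\lambda-\cL)^{-1}V=(1-VR_0)^{-1}V\neq0$, which gives the second part.

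Suppose that (H4) fails. As $\lambda\to\infty$, $\lambda^2S(\lambda;k_i,k_j)$ tends to $\hat V_{ij}:=\hat V(k_i-k_j)$. So
\[
(b_1^T\hat V_{12}a_2)(b_2^T\hat V_{23}a_3)(b_3^T\hat V_{31}a_1)=(b_1^T\hat V_{13}a_3)(b_3^T\hat V_{32}a_2)(b_2^T\hat V_{21}a_1)
\]
for all $k_i,a_i,b_i$. Since $\hat V$ is analytic, each factor is nonzero on a dense open set. Varying $b_1$ shows that $\hat V_{12}a_2$ and $\hat V_{13}a_3$ are linearly dependent, first generically and then always. The differences $k_1-k_2$ and $k_1-k_3$ are arbitrary, so the ranges of all $\hat V(k)$ lie in one line. Varying $a_1$ gives the same for the transposes. Thus all $\hat V(k)$, and hence all $V(x)$, are multiples of one matrix of rank one. \qed

\section{Proof of Theorem \ref{thm:sp} and Corollary \ref{cor:toy}}

In this appendix, double subscripts denote matrix entries.

\begin{lem}\label{lem:two}
Let $d=1$ and $n=2$, let $N'(0)$ be diagonal and satisfy (H1), and let $U_p$ be even. Put $H=V_{21}V_{12}'-V_{12}V_{21}'$. If $H$ and $V_{jj}'$ are linearly independent, then (H3) and (H4) hold for control through the $j$th component alone.
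\end{lem}

\begin{proof}
By symmetry, we may take $j=2$. None of $V_{12}$, $V_{21}$, $V_{22}$ vanishes identically. Let $\cL\phi=\lambda\phi$ and $\phi_2=0$. Then $V_{21}\phi_1=0$, so $\phi_1$ vanishes on an interval. It also solves the ordinary differential equation $\cL_{11}\phi_1=\lambda\phi_1$, so $\phi_1=0$. The same argument applies to $\cL^T$.

As $k\to\infty$, $Ve^{ikx}\to0$ in $H^{-2}$, and $(\lambda-\cL)^{-1}$ maps $H^{-2}$ boundedly to $L^2$. So \eqref{eq:S} gives
\begin{equation}\label{eq:high}
k^4S(\lambda;k+\kappa,k)\to CD^{-1}\hat V(\kappa)D^{-1}B .
\end{equation}
The limit is $D_2^{-2}\hat V_{22}(\kappa)\not\equiv0$, which completes the proof of (H3).

The columns of $Ve^{ik'x}$ lie in the domain of every power of $\cL$. We may thus expand \eqref{eq:S} as $\lambda\to\infty$:
\[
S(\lambda;k,k')=\sum_{l=1}^3\lambda^{-l-1}\int e^{-ikx}T_le^{ik'x}\dd x+O(\lambda^{-5}),\qquad T_l=(\cL^l-\cL_0^l)_{22}.
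\]
Each $T_l$ commutes with the reflection $x\mapsto-x$. Exchanging $k$ and $k'$ therefore replaces $T_l$ by $T_l^T$. The operators $T_1=V_{22}$ and $T_2$ are symmetric, whereas
\[
T_3-T_3^T=V_{21}\cL_{11}V_{12}-V_{12}\cL_{11}V_{21}=D_1(2H\partial_x+H').
\]
With $\chi=\hat H/\hat V_{22}$, and wherever $\hat V_{22}(k-k')\neq0$, we obtain
\[
\frac{S(\lambda;k,k')}{S(\lambda;k',k)}=1+iD_1(k+k')\chi(k-k')\lambda^{-2}+O(\lambda^{-3}).
\]
If (H4) fails, then $\sum(k_i+k_{i+1})\chi(k_i-k_{i+1})=0$ wherever it is defined, with $i$ taken modulo $3$. Adding the same number to all $k_i$ gives $\chi(\kappa)+\chi(\kappa')+\chi(-\kappa-\kappa')=0$. Differentiation shows that $\chi'$ is constant. Since $\chi$ is odd and meromorphic near the real axis, it is linear. So $H$ is a multiple of $V_{22}'$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sp}]
In the variable $\xi$, the stationary equations read $u_{\xi\xi}=O(\eps)$ and $v_{\xi\xi}=v-G$. The convergence \eqref{eq:spike} therefore holds locally in $C^1$. At $x=x_\eps+\eps\xi$ we find, locally uniformly,
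\[
\eps^2H\to\Omega\,v_0',\qquad \eps V_{22}'\to\partial_v^2G\;v_0',\qquad \eps^2V_{11}'\to\partial_u\partial_vF_2\;v_0',
\]
where the limits are evaluated at $(u_*,v_0(\xi))$. The zeros of $v_0'$ are isolated, because $v_0$ is a nonconstant solution of $v''=v-G(u_*,v)$. Linear independence persists under locally uniform approximation. Statements 1 and 2 now follow from Lemma~\ref{lem:two} and Theorem~\ref{thm:main}.

Finally, $\operatorname{diag}(\eps,1)V(x_\eps+\eps\xi)$ tends to the Jacobian of $(F_2,G)$ at $(u_*,v_0(\xi))$. The matrices of rank one and norm one form a compact set. If the exception in Theorem~\ref{thm:main}(2) occurred along a sequence $\eps\to0$, all these Jacobians would thus be multiples of one such matrix. This proves statement 3.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:toy}]
Hypothesis (H2) was checked in Section~\ref{sec:stab}. At $u=u_*$, \eqref{eq:toy} gives
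\[
\Omega=-\tfrac23f'f^2T_o\,v^2,\qquad \partial_v^2G=2f,\qquad \partial_u\partial_vF_2=\tfrac23\rho f^2T_o\,v .
\]
The first column of the Jacobian is $v^2(\frac13\rho f^2T_o,\,f')^T$, and the second is $v$ times a nonzero vector. Now apply Theorem~\ref{thm:sp}.
\end{proof}

\section{Proof of Proposition \ref{prop:lim}}

For statements 1 and 2, suppose that $M(\lambda)$ is invertible for all $\lambda>0$. Since $V:H^2\to L^2$ is compact, the multiplier $\lambda-\cL_0-B\Gamma C$ is Fredholm. Its symbol is then invertible at every $k$, so the multiplier is invertible. The inverse $R(\lambda)$ is norm continuous on $[0,\infty]$, with $R(0)=R_0(0)$ and $R(\infty)=0$.

\textbf{Statement 1.} The kernel of $\cL$ is spanned by the odd function $U_p'$. On real even functions, $1-VR(\lambda)$, $0\leq\lambda\leq\infty$, is thus a path of invertible compact perturbations of the identity. So $1-VR_0(0)$ has Leray--Schauder index $+1$ there. Following the path $1-VR_0(\lambda)$ instead shows that this index is $(-1)^{n_e}$, a contradiction.

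\textbf{Statement 2.} Let $J$ be the reflection $x\mapsto-x$, and put
\[
A(\lambda)=J\big(\operatorname{sgn}V-|V|^{1/2}R(\lambda)|V|^{1/2}\big),
\]
with the convention $\operatorname{sgn}0=1$. Define $A_0$ likewise from $R_0$. The symbol of $R$ is a symmetric matrix, and $R(\lambda,-k)=\overline{R(\lambda,k)}$. So $R^*=JRJ$, and $A(\lambda)$ is self-adjoint. It is invertible for $\lambda>0$, because $1-VR(\lambda)$ is.

Both paths lie in the convex set of compact self-adjoint perturbations of the involution $J\operatorname{sgn}V$. In this set, the spectral flow of a path depends only on its end points, by homotopy invariance \cite{Phi}. At an eigenvalue $\lambda$ of $\cL$, the kernel of $A_0(\lambda)$ consists of the functions $y=\operatorname{sgn}V\,|V|^{1/2}\phi$ with $\cL\phi=\lambda\phi$. For real $\phi$, the identities $R_0'=-R_0^2$ and $R_0V\phi=\phi$ give
\[
\langle y,A_0'(\lambda)y\rangle=\langle\phi,J\phi\rangle .
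\]
For small $\delta>0$, the flow of $A_0$ over $[\delta,\infty]$ is therefore $n_e-n_o$, and the single small eigenvalue of $A_0(\delta)$ is negative. The operator $A(\delta)$ is also close to $A_0(0)$. So the segment from $A(\delta)$ to $A_0(\delta)$ has flow $0$ or $-1$. The flow of $A$ over $[\delta,\infty]$ is zero, and we conclude that $n_e-n_o\in\{0,1\}$.

For the example, take the pulse $(u_s(x),0)$ of
\[
u_t=u_{xx}-u+u^2+\tfrac34v^2,\qquad v_t=v_{xx}-v+\tfrac32uv,
\]
with $B^T=C=(1,1)$. Here $\cL=\operatorname{diag}(L_2,L_{3/2})$, where $L_b=\partial_x^2-1+bu_s$. The two largest eigenvalues of $L_2$ are $\frac54$ and $0$, and the largest eigenvalue of $L_1$ is $0$. By strict monotonicity in $b$, $L_{3/2}$ has exactly one nonnegative eigenvalue. It lies in $(0,\frac54)$ and has an even eigenfunction. Hence (H1) and (H2) hold, with $n_e=2$ and $n_o=0$. The nonnegative eigenvalues of $\cL$ are simple, and each eigenfunction has only one nonzero component. Together with \eqref{eq:high}, this gives (H3).

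\textbf{Statement 3.} Here $\cL=L_2$ and $V=2u_s$, and (H1)--(H3) hold. It suffices to obtain the conclusion of Lemma~\ref{lem:real}, since the later lemmas do not use (H4) otherwise. For the real probe $\alpha=(\kappa,1,1)$, we have $Q(\alpha,\alpha)=\sigma(\lambda)R_0(\lambda,\kappa)^2(I_e-I_o)$, where
\begin{align*}
I_e&=\int V\dd x+\big\langle V\cosh\kappa x,(\lambda-\cL)^{-1}V\cosh\kappa x\big\rangle,\\
I_o&=\big\langle V\sinh\kappa x,(\lambda-\cL)^{-1}V\sinh\kappa x\big\rangle .
\end{align*}
From $\cL(u_s+\frac12xu_s')=u_s$ and $\int u_s=\int u_s^2=6$, we get $I_e=12-18=-6$ at $\lambda=\kappa=0$. Fix a small $\kappa\neq0$. Then $I_e$ is negative and decreasing on $[0,\frac54)$, with a pole at $\frac54$. The function $I_o$ is positive for $\lambda>0$, with a pole at $0$.

The only root of $\cE(\lambda,0)$ on $[0,\infty)$ is a simple one at $\frac54$. By \eqref{eq:finite}, the affine function $z\mapsto\cE(\lambda,zw_\alpha)$ thus has nonzero slope for every $\lambda\in[0,\frac54]$, end points included. For $\lambda>\frac54$ it is positive at $z=0$. So the sets $\{z\in\RR:zw_\alpha\in\cG_\lambda\}$ are nonempty and convex. A partition of unity gives a continuous, compactly supported $z(\lambda)$ with $z(\lambda)w_\alpha\in\cG_\lambda$. The approximation at the end of the proof of Lemma~\ref{lem:real} completes the argument. \qed

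\begin{thebibliography}{99}
\bibitem{DGK} A. Doelman, R. A. Gardner and T. J. Kaper, ``Large stable pulse solutions in reaction-diffusion equations,'' Indiana Univ. Math. J. \textbf{50}, 443 (2001).
\bibitem{DV} A. Doelman and F. Veerman, ``An explicit theory for pulses in two component, singularly perturbed, reaction-diffusion equations,'' J. Dynam. Differential Equations \textbf{27}, 555 (2015).
\bibitem{VS} F. Veerman and I. Schneider, ``Controlling pulse stability in singularly perturbed reaction-diffusion systems,'' arXiv:2304.03342 (2023).
\bibitem{Pyr} K. Pyragas, ``Continuous control of chaos by self-controlling feedback,'' Phys. Lett. A \textbf{170}, 421 (1992).
\bibitem{Nak} H. Nakajima, ``On analytical properties of delayed feedback control of chaos,'' Phys. Lett. A \textbf{232}, 207 (1997).
\bibitem{dWS} B. de Wolff and I. Schneider, ``Geometric invariance of determining and resonating centers: Odd- and any-number limitations of Pyragas control,'' arXiv:2103.09168 (2021).
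\bibitem{FFGHS} B. Fiedler, V. Flunkert, M. Georgi, P. H\"ovel and E. Sch\"oll, ``Refuting the odd-number limitation of time-delayed feedback control,'' Phys. Rev. Lett. \textbf{98}, 114101 (2007).
\bibitem{HA} E. W. Hooton and A. Amann, ``Analytical limitation for time-delayed feedback control in autonomous systems,'' Phys. Rev. Lett. \textbf{109}, 154101 (2012).
\bibitem{Sie} J. Sieber, ``Generic stabilizability for time-delayed feedback control,'' Proc. R. Soc. A \textbf{472}, 20150593 (2016).
\bibitem{KBHS} Y. N. Kyrychko, K. B. Blyuss, S. J. Hogan and E. Sch\"oll, ``Control of spatiotemporal patterns in the Gray--Scott model,'' Chaos \textbf{19}, 043126 (2009).
\bibitem{GF} S. V. Gurevich and R. Friedrich, ``Instabilities of localized structures in dissipative systems with delayed feedback,'' Phys. Rev. Lett. \textbf{110}, 014101 (2013).
\bibitem{LYH} W. Lu, D. Yu and R. G. Harrison, ``Control of patterns in spatiotemporal chaos in optics,'' Phys. Rev. Lett. \textbf{76}, 3316 (1996).
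\bibitem{MS} K. A. Montgomery and M. Silber, ``Feedback control of travelling wave solutions of the complex Ginzburg--Landau equation,'' Nonlinearity \textbf{17}, 2225 (2004).
\bibitem{Sch} I. Schneider, \emph{Spatio-temporal feedback control of partial differential equations}, Ph.D. thesis, Freie Universit\"at Berlin (2016).
\bibitem{AP} A. Ahlborn and U. Parlitz, ``Stabilizing unstable steady states using multiple delay feedback control,'' Phys. Rev. Lett. \textbf{93}, 264101 (2004).
\bibitem{LY} D. Lucas and T. Yasuda, ``Stabilisation of exact coherent structures in two-dimensional turbulence using time-delayed feedback,'' arXiv:2008.08388 (2020).
\bibitem{SD} I. Schneider and J.-Y. Dai, ``Symmetry groupoids for pattern-selective feedback stabilization of the Chafee--Infante equation,'' arXiv:2303.18078 (2023).
\bibitem{YBL} D. C. Youla, J. J. Bongiorno and C. N. Lu, ``Single-loop feedback-stabilization of linear multivariable dynamical plants,'' Automatica \textbf{10}, 159 (1974).
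\bibitem{WD} S.-H. Wang and E. J. Davison, ``On the stabilization of decentralized control systems,'' IEEE Trans. Automat. Control \textbf{18}, 473 (1973).
\bibitem{UOO} K. A. \"Unyelio\u{g}lu, A. B. \"Ozg\"uler and \"U. \"Ozg\"uner, ``Decentralized blocking zeros and the decentralized strong stabilization problem,'' IEEE Trans. Automat. Control \textbf{40}, 1905 (1995).
\bibitem{Bro} R. W. Brockett, ``Some geometric questions in the theory of linear systems,'' IEEE Trans. Automat. Control \textbf{21}, 449 (1976).
\bibitem{GLM} F. Gesztesy, Y. Latushkin and K. A. Makarov, ``Evans functions, Jost functions, and Fredholm determinants,'' Arch. Ration. Mech. Anal. \textbf{186}, 361 (2007).
\bibitem{Sim} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed. (American Mathematical Society, 2005).
\bibitem{CS} G. Corach and F. D. Su\'arez, ``Extension problems and stable rank in commutative Banach algebras,'' Topology Appl. \textbf{21}, 1 (1985).
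\bibitem{Wu} J. Wu, \emph{Theory and Applications of Partial Functional Differential Equations} (Springer, 1996).
\bibitem{Phi} J. Phillips, ``Self-adjoint Fredholm operators and spectral flow,'' Canad. Math. Bull. \textbf{39}, 460 (1996).
\end{thebibliography}

\end{document}
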